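\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}

\title{A Short Linear-Algebraic Proof of\\ Separation-Free Spectral Super-Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Mo, Tang and Xu proved that an atomic norm with a data-dependent weight recovers arbitrarily close frequencies from noiseless multichannel data. Their proof interpolates a dual polynomial and then bounds it, separately, near to and far from the true frequencies. In this paper, we prove their theorem under the same hypotheses by elementary matrix algebra. The weight matrix is changed, by a closed-form correction that no Toeplitz matrix can detect, into one for which the optimization problem is solved by completing a square. The argument uses no derivatives and no division of the frequency domain into regions. It also gives an explicit admissible range for the regularization parameter.
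\end{abstract}

\textbf{Keywords:} Spectral super-resolution, separation-free, weighted atomic norm, Toeplitz matrix, matrix certificate

\section{Introduction}

Spectral super-resolution asks for the frequencies of a few sinusoids, given finitely many samples of their sum \cite{stoica,candes}. With $L$ channels and $N$ noiseless samples in each, the data form the $N\times L$ matrix
\begin{equation}
Y=\sum_{k=1}^K a(f_k)s_k=AS,\qquad
a(f)=\bigl[1,e^{i2\pi f},\dots,e^{i2\pi(N-1)f}\bigr]^T. \label{eq:model}
\end{equation}
Here $f_k\in\mathbb{T}=\mathbb{R}/\mathbb{Z}$ are the unknown frequencies, $A=[a(f_1),\dots,a(f_K)]$, and the amplitude vectors $s_k$ are the rows of the $K\times L$ matrix $S$.

If $K<N$ and $S$ has full row rank, subspace methods such as ESPRIT \cite{roy} find the frequencies however close they are. Atomic norm methods \cite{candes,tang,yangexact} have the flexibility of convex optimization, but their guarantees ask for a separation of order $1/N$, and in general they fail without one \cite{dacosta}. Separation can be avoided for positive amplitudes \cite{schiebinger}, and also in certain regimes of Hankel matrix completion, which is a different convex program \cite{yi}.

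Yang, Mo, Tang and Xu \cite{source} removed the separation condition for complex amplitudes. They used the weighted atomic norm of \cite{yangram} with a weight modeled on Capon's beamformer. Their proof, the only one known to us, builds a vector-valued dual polynomial from conditions on its values and derivatives. These conditions are shown to be solvable through Kronecker, Khatri--Rao and Hadamard product identities, the Schur product theorem, and an independence result for the derivative $a'(f_k)$. The polynomial and its first two derivatives are then estimated, and the regions near to and far from the $f_k$ are treated in turn. A certificate theorem imported from \cite{yangexact} concludes the argument.

In this paper, we give a proof that needs none of these steps. The semidefinite program (SDP) for the weighted atomic norm sees its weight matrix $W$ only through $\tr(WT)$ with $T$ Toeplitz, so many matrices define the same program. Our main observation is that, when $K<N$, this freedom is enough to \emph{prescribe all off-diagonal entries of $A^HWA$}. We prescribe them so that the true solution is optimal even when the Toeplitz constraint is dropped. What remains is to check that one $2\times2$ determinant is positive.

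Several ingredients are borrowed. The freedom in $W$ is the non-uniqueness of the Gram matrix of a trigonometric polynomial, and its description by differences of shifted matrices is standard \cite{genin,dumitrescu}. The same freedom appears in the dual SDP of \cite{yangram}. The shift invariance of $A$ that we use is the one behind ESPRIT. Dropping the Toeplitz constraint is known to turn the atomic norm SDP into the SDP for the nuclear norm \cite{chi,recht}. Our last step is a quantitative form of the Finsler--Debreu argument for quadratic forms \cite{debreu}, and it starts from the elementary bounds \eqref{eq:Wbounds}, which are also used in \cite{source}. The contribution is the choice of the corrected weight and the resulting proof. Everything needed from these works is proved below.

Notation is as follows. We write $M^H$, $M^\dag$, $\|M\|_2$ and $\|M\|_F$ for the conjugate transpose, pseudo-inverse, spectral norm and Frobenius norm of $M$. The relations $M\succeq0$ and $M\succ0$ mean that $M$ is Hermitian and positive semidefinite or positive definite, respectively.

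Section \ref{sec:main} states the method and the theorem, and Section \ref{sec:proof} contains the proof. Section \ref{sec:disc} relates it to the dual polynomial of \cite{source}, and Section \ref{sec:concl} concludes.

\section{Main Results}\label{sec:main}

\subsection{Weighted Atomic Norm Method}

For $\epsilon>0$, the method of \cite{source} sets
\[
\widehat R=\tfrac1L YY^H,\qquad W=\bigl(I+\epsilon^{-1}\widehat R\bigr)^{-1}\succ0,\qquad w(f)=\sqrt{a^H(f)Wa(f)}.
\]
An \emph{atomic decomposition} is a finite sum $Y=\sum_j a(g_j)b_j$ with distinct $g_j\in\mathbb{T}$ and nonzero row vectors $b_j$. Its \emph{cost} is $\sum_j w(g_j)\|b_j\|_2$, and the weighted atomic norm of $Y$ is the infimum of the costs. The method computes this norm by solving
\begin{equation}
\min_{X,T}\ \tfrac12\tr(X)+\tfrac12\tr(WT)
\quad\text{subject to}\quad
M(X,T):=\begin{bmatrix}X&Y^H\\ Y&T\end{bmatrix}\succeq0,\quad T\text{ Toeplitz}. \label{eq:sdp}
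\end{equation}
It returns the frequencies of a \emph{Vandermonde decomposition} of the optimal $T$, that is, of a sum $T=\sum_j p_j\,a(g_j)a^H(g_j)$ with distinct $g_j$ and $p_j>0$.

Every atomic decomposition gives a feasible pair for \eqref{eq:sdp}, namely
\begin{equation}
M(X,T)=\sum_j p_j\begin{bmatrix}b_j^H/p_j\\ a(g_j)\end{bmatrix}\begin{bmatrix}b_j^H/p_j\\ a(g_j)\end{bmatrix}^H,
\qquad p_j=\frac{\|b_j\|_2}{w(g_j)}. \label{eq:lift}
\end{equation}
For this pair, both $\tr(X)$ and $\tr(WT)$ equal the cost of the decomposition. The true decomposition \eqref{eq:model} gives
\[
X^*=S^HD^{-1}S,\qquad T^*=ADA^H,\qquad
D=\diag\Bigl(\frac{\|s_1\|_2}{w(f_1)},\dots,\frac{\|s_K\|_2}{w(f_K)}\Bigr).
\]

\subsection{Separation-Free Theoretical Guarantee}

The following is \cite[Theorem 1]{source}, with the meaning of exact recovery written out.

\begin{thm}\label{thm:main}
Let $Y=AS$, where $f_1,\dots,f_K$ are distinct, $K<N$, and $S$ has rank $K$. There is an $\epsilon_0>0$ such that the following hold whenever $0<\epsilon\le\epsilon_0$.
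\begin{enumerate}
\item[(a)] The pair $(X^*,T^*)$ is the unique solution of \eqref{eq:sdp}.
\item[(b)] The Vandermonde decomposition of $T^*$ is unique, and its frequencies are $f_1,\dots,f_K$.
\item[(c)] The decomposition \eqref{eq:model} is the unique one attaining the weighted atomic norm of $Y$.
\end{enumerate}
\end{thm}

The proof also gives a value of $\epsilon_0$. Let $\lambda_1\ge\dots\ge\lambda_K$ be the nonzero eigenvalues of $\widehat R$. Let $\Phi$ be the matrix with rows $s_k/\|s_k\|_2$, and let $\gamma\in(0,1]$ be the least eigenvalue of $\Phi\Phi^H$. Put $z_k=e^{i2\pi f_k}$ and $\delta=\min_{k\ne l}|z_k-z_l|$, with $\delta=2$ if $K=1$. Finally, let $A_1$ consist of the first $N-1$ rows of $A$. Since $K\le N-1$, this Vandermonde matrix has full column rank, so its least singular value $\sigma$ is positive. One may take
\begin{equation}
\epsilon_0=\frac{\gamma\lambda_K^2}{4K\lambda_1}\Bigl(1+\frac{4KN}{\delta\sigma^2}\Bigr)^{-2}. \label{eq:eps0}
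\end{equation}
We make no claim that this value is sharp.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We show that a certain matrix $Z$ certifies exact recovery, construct $Z$, and check that it is positive definite.

\subsection{Matrix Certificate}

Write $\alpha_k=w(f_k)$ and define
\begin{equation}
G=D^{-1}SS^HD^{-1}=\diag(\alpha)\,\Phi\Phi^H\diag(\alpha). \label{eq:G}
\end{equation}

\begin{prop}\label{prop:cert}
Statements (a)--(c) hold if there is an $N\times N$ matrix $Z\succ0$ such that
\begin{equation}
A^HZA=G\qquad\text{and}\qquad \tr(ZT)=\tr(WT)\ \text{ for every Toeplitz }T. \label{eq:cert}
\end{equation}
\end{prop}

\begin{proof}
Let $B=S^\dag DA^H$, and let $\Pi=S^\dag S$, an orthogonal projector. From $SS^\dag=I$ and $DGD=SS^H$ we get
\[
YB=T^*,\qquad BZB^H=S^\dag SS^H(S^\dag)^H=\Pi .
\]
For any feasible pair $(X,T)$,
\[
\Delta:=\begin{bmatrix}-B\\ I\end{bmatrix}^H M(X,T)\begin{bmatrix}-B\\ I\end{bmatrix}=B^HXB-2T^*+T\succeq0 .
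\]
Multiply by $Z$ and take the trace. Since $T$ and $T^*$ are Toeplitz, this gives
\begin{equation}
\tr(X)+\tr(WT)=2\tr(WT^*)+\tr(Z\Delta)+\tr\bigl((I-\Pi)X\bigr). \label{eq:square}
\end{equation}
The last two terms are nonnegative, and $\tr(X^*)=\tr(WT^*)$. Hence $(X^*,T^*)$ is optimal, and both terms vanish at every optimal pair. For such a pair we have $X=X\Pi$, and $\Delta=0$ because $Z\succ0$. As $M(X,T)\succeq0$, the equation $\Delta=0$ forces
\[
M(X,T)\begin{bmatrix}-B\\ I\end{bmatrix}=0,\qquad\text{that is,}\qquad XB=Y^H,\quad T=YB=T^*.
\]
Then $X=X\Pi=XBZB^H=Y^HZB^H$ is determined as well. This proves (a).

In any Vandermonde decomposition of $T^*$, each $a(g_j)$ lies in $\ran(T^*)=\ran(A)$. Any $K+1\le N$ vectors $a(f)$ with distinct frequencies are linearly independent, so each $g_j$ is one of the $f_k$. The coefficients are then fixed by $A^\dag T^*(A^\dag)^H=D$, which proves (b).

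If an atomic decomposition costs no more than \eqref{eq:model}, its pair \eqref{eq:lift} is optimal. By (a) and (b), its frequencies are the $f_k$. Its amplitudes are therefore $A^\dag Y=S$, which proves (c).
\end{proof}

\subsection{Construction of Matrix Certificate}

The matrices $G$ and $A^HWA$ have the same diagonal, namely $\alpha_1^2,\dots,\alpha_K^2$. So $W$ itself satisfies \eqref{eq:cert} except for the off-diagonal entries of the first equation. The next lemma corrects those entries.

\begin{lem}\label{lem:shift}
For every Hermitian $K\times K$ matrix $\Omega$ with zero diagonal, there is a Hermitian $N\times N$ matrix $E$ such that
\[
A^HEA=\Omega,\qquad \tr(ET)=0\ \text{ for every Toeplitz }T,\qquad \|E\|_2\le\frac{2\|\Omega\|_F}{\delta\sigma^2}.
\]
\end{lem}

\begin{proof}
Let $J_1=[I_{N-1}\ \ 0]$ and $J_2=[0\ \ I_{N-1}]$, so that $J_1A=A_1$ and $J_2A=A_1\diag(z)$. Define the Hermitian matrices $C$, $\Gamma$ and $E$ by $C_{kk}=0$ and
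\[
C_{kl}=\frac{\Omega_{kl}}{1-\overline{z_k}z_l}\quad(k\ne l),\qquad
\Gamma=(A_1^\dag)^HCA_1^\dag,\qquad
E=J_1^H\Gamma J_1-J_2^H\Gamma J_2 .
\]
Since $A_1^\dag A_1=I$, we have $A^HEA=C-\diag(z)^HC\diag(z)=\Omega$. A Toeplitz matrix satisfies $J_1TJ_1^H=J_2TJ_2^H$, so $\tr(ET)=0$. Finally, $\|E\|_2\le2\|\Gamma\|_2\le2\|C\|_F/\sigma^2$, and $|1-\overline{z_k}z_l|=|z_k-z_l|\ge\delta$ for $k\neq l$.
\end{proof}

Apply the lemma to $\Omega=G-A^HWA$ and set
\[
Z=W+E .
\]
This Hermitian matrix satisfies \eqref{eq:cert} for every $\epsilon>0$.

\subsection{Validation of Matrix Certificate}

\begin{prop}\label{prop:pos}
If $0<\epsilon\le\epsilon_0$, with $\epsilon_0$ as in \eqref{eq:eps0}, then $Z\succ0$.
\end{prop}

\begin{proof}
Let $P$ be the orthogonal projector onto $\ran(A)^\perp$. Since $S$ has full row rank, $\ran(\widehat R)=\ran(A)$. Thus $W$ is the identity on $\ran(A)^\perp$ and has eigenvalues $\epsilon/(\lambda_j+\epsilon)$ on $\ran(A)$. Using $\|a(f_k)\|_2^2=N$ and $\epsilon\le\epsilon_0\le\lambda_1$, we get
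\begin{equation}
\|W-P\|_2\le\frac{\epsilon}{\lambda_K},\qquad
\frac{N\epsilon}{2\lambda_1}\le\alpha_k^2\le\frac{N\epsilon}{\lambda_K}. \label{eq:Wbounds}
\end{equation}
Both $G$ and $A^HWA$ are positive semidefinite with trace $\sum_k\alpha_k^2$, so $\|\Omega\|_F\le2KN\epsilon/\lambda_K$. By Lemma \ref{lem:shift},
\begin{equation}
\|Z-P\|_2\le b\epsilon,\qquad b:=\frac1{\lambda_K}\Bigl(1+\frac{4KN}{\delta\sigma^2}\Bigr). \label{eq:upper}
\end{equation}
For $x=Au$ we have $\|x\|_2^2\le KN\|u\|_2^2$. Hence \eqref{eq:G} and \eqref{eq:Wbounds} give
\begin{equation}
x^HZx=u^HGu\ge\frac{\gamma N\epsilon}{2\lambda_1}\|u\|_2^2\ge c\epsilon\|x\|_2^2,\qquad c:=\frac{\gamma}{2K\lambda_1}. \label{eq:lower}
\end{equation}
Now write an arbitrary vector as $x+y$ with $x\in\ran(A)$ and $y\perp\ran(A)$, so that $Px=0$ and $Py=y$. By \eqref{eq:upper} and \eqref{eq:lower},
\[
(x+y)^HZ(x+y)\ \ge\ c\epsilon\|x\|_2^2-2b\epsilon\|x\|_2\|y\|_2+(1-b\epsilon)\|y\|_2^2 .
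\]
The right side is a quadratic form in $(\|x\|_2,\|y\|_2)$. It is positive definite when $c\epsilon(1-b\epsilon)>b^2\epsilon^2$, that is, when $\epsilon<c/(b^2+bc)$. This holds because $\epsilon\le\epsilon_0=c/(2b^2)$ and $c<b$.
\end{proof}

Propositions \ref{prop:cert} and \ref{prop:pos} together prove Theorem \ref{thm:main}.

\section{Relation to the Dual Polynomial}\label{sec:disc}

The proof above does not use a dual polynomial, but it supplies one with the properties required in \cite[Proposition 1]{source}. Put $Q(f)=a^H(f)ZB^H$. Then $A^HZB^H=GD(S^\dag)^H=D^{-1}S$, which says that
\[
Q(f_k)=w(f_k)\,s_k/\|s_k\|_2 .
\]
Since $BZB^H$ is an orthogonal projector, so is $Z^{1/2}B^HBZ^{1/2}$, and the range of the latter is $Z^{1/2}\ran(A)$. Also $w^2(f)=a^H(f)Za(f)$, because $a(f)a^H(f)$ is Toeplitz. Therefore
\[
w^2(f)-\|Q(f)\|_2^2=\min_{u\in\mathbb{C}^K}\bigl\|Z^{1/2}\bigl(a(f)-Au\bigr)\bigr\|_2^2 ,
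\]
which is positive unless $f$ is one of the $f_k$. For this polynomial, the gap that \cite{source} controls by near and far estimates is a squared distance. In particular, its derivative vanishes at each $f_k$ without that condition being imposed.

\section{Conclusion}\label{sec:concl}

We proved the separation-free recovery theorem of Yang, Mo, Tang and Xu for all $K<N$ and all amplitude matrices of full row rank, with an explicit $\epsilon_0$. The proof consists of the trace identity \eqref{eq:square}, a closed-form correction of the weight, and a $2\times2$ determinant. The method itself is unchanged, and we refer to \cite{source} for its numerical performance.

\end{document}
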